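\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),noitemsep}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lem]{Remark}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Pbar}{\overline{\mathcal{P}}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\lat}{\lambda_{\mathrm{lat}}}
\DeclareMathOperator{\Tr}{Tr}
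\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{When do latent factors matter?\\ Robust growth under ergodicity and partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing the dynamics of an observed stochastic factor can raise the growth rate that is guaranteed under drift uncertainty and ergodicity. We solve the corresponding problem for a \emph{latent} factor, when the investor sees only the prices $X$. We assume that the factor $Y$ is an autonomous ergodic diffusion that does not enter the covariance of $X$, that the problem without a factor is well posed, and that the occupation measure of $(X,Y)$ converges weakly to a known density $p$. In any dimension, the robust growth rate is then the least relative entropy rate of $X$ over stationary causal couplings with $Y$ that have marginal $p$. It does not depend on the instantaneous covariation of $X$ and $Y$, and a saddle point exists whenever it is finite. The factor is worthless exactly when it can be causally coupled, with marginal $p$, to the worst-case diffusion of the problem without a factor. For Gaussian inputs the rate is the value of a semidefinite program, and the factor matters if and only if a Pick matrix has a negative eigenvalue. In that case a linear function of prices and their moving averages guarantees the rate in all models satisfying a mild moment condition. For Gaussian pairs trading we obtain closed formulas, and a sharp window of time scales in which a latent central tendency has no value.
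\end{abstract}

\section{Introduction}

This paper concerns long-run investment when the drift of the prices $X$ is unknown and the factor $Y$ behind it cannot be seen. The investor knows the covariance $c$ of $(X,Y)$, their long-run joint density $p$ and the dynamics of $Y$. Her robust growth rate is
\begin{equation}\label{eq:problem}
\lat=\sup_{\theta\in\Theta_X}\inf_{\P\in\Pbar}g(\theta;\P).
\end{equation}
Here $\Pbar$ is the class of models consistent with these inputs, $g$ is the asymptotic growth rate of wealth, and $\Theta_X$ contains the strategies that use only the history of $X$.

Three earlier papers lead to this question. Kardaras and Robertson \cite{KR} solved the problem without a factor. Itkin, Koch, Larsson and Teichmann \cite{IKLT} added a factor with unknown drift and found that the optimal strategy ignores it. In our setting these two problems have the same value, which we denote by $\lambda_\Pi$. Binkert, Itkin, Mangers Bastian and Teichmann \cite{BIMT} showed that a factor which has known drift \emph{and is observed} yields a rate $\lambda_\Pcal$ that is typically larger.

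Their leading example is the level to which the spread of two securities reverts. This level is not quoted in any market. The usual remedy is to filter it, as in the literature on partial information \cite{Lakner,Brendle,LP,EL}, possibly with a penalty for departures from the reference model \cite{Au}. But a filter is computed from the drift of $X$, which is the very quantity the robust investor does not know. It is therefore not clear whether any part of the improvement $\lambda_\Pcal-\lambda_\Pi$ survives. To our knowledge, \eqref{eq:problem} has not been studied before.

We treat autonomous ergodic factors that do not enter the covariance of $X$, on arbitrary domains, and we assume that the problem of \cite{KR} is well posed. Ergodicity is understood as weak convergence of occupation measures, which gives a somewhat larger class of models than in \cite{BIMT}; see Remark~\ref{rem:classes}. Our main result, Theorem~\ref{thm:main}, identifies $\lat-\lambda_\Pi$ as a minimal relative entropy rate over stationary causal couplings, and provides a saddle point when the value is finite. It has three consequences.

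First, the instantaneous correlation between prices and factor has no effect on $\lat$, although it does affect $\lambda_\Pcal$. Second, there is a dead zone: a small, smooth, compactly supported departure of $p$ from independence gives no improvement at all (Theorem~\ref{thm:matter}). Third, for uncorrelated noises and under the assumptions of \cite{BIMT}, a very slow or very fast latent factor is asymptotically worth as much as an observed one (Theorem~\ref{thm:speed}).

For Gaussian inputs we reduce the problem to finite dimensions, for our class of models and for that of \cite{BIMT} (Theorem~\ref{thm:gauss}). For example, take one asset and one factor with stationary correlation $r$ and instantaneous correlation $\rho$. Let $\kappa$ be the mean reversion speed of the factor, and $a$ the speed implied by the volatility and stationary variance of the asset. Then
\begin{equation}\label{eq:scalar}
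\lat=\lambda_\Pi+\frac{\kappa\,(|\widehat\rho|-1)_+^2}{1-r^2},
\qquad\text{whereas}\qquad
\lambda_\Pcal=\lambda_\Pi+\frac{\kappa\,(\widehat\rho-\rho)^2}{1-r^2},
\qquad \widehat\rho:=r\,\frac{a+\kappa}{2\sqrt{a\kappa}}.
\end{equation}

The method of \cite{KR,IKLT,BIMT} rests on strategies that grow at the same rate in all models, and we have to proceed differently. Our lower bound combines the mixing idea behind universal portfolios \cite{Cover,Algoet,CSW} with the process-level entropy of Donsker and Varadhan \cite{DV}. The main work is the matching upper bound. We show that a causal coupling in the sense of \cite{Lassalle} can be approximated by couplings with \emph{the same marginal laws and a prescribed quadratic covariation}. The proof uses the Brownian transformation of Jeulin and Yor \cite{JY}. The closest results we know are the density theorems for adapted and Monge couplings in \cite{BL,CL}, which do not prescribe the covariation. Drifts that are invisible in the price filtration are familiar from insider trading \cite{FWY}. Our Gaussian program is related to stationary covariance steering \cite{CGP}, and Pick matrices appear together with entropy in \cite{BGL}.

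Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:heur} explains the ideas informally. Section~\ref{sec:rig} gives the assumptions, and Section~\ref{sec:main} states the general results. Section~\ref{sec:fin} compares them with \cite{BIMT}. Section~\ref{sec:ex} treats Gaussian inputs and pairs trading, and Section~\ref{sec:concl} lists what remains open. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Setup}\label{sec:setup}

The discounted prices $X$ take values in a connected open set $E\subset\R^d$, and the factor $Y$ takes values in a connected open set $D\subset\R^m$. We write $F=E\times D$ and $z=(x,y)$. The process $Z=(X,Y)$ is the coordinate process on $\Omega=C([0,\infty);F)$, equipped with its right-continuous filtration. Matrices of size $d+m$ are split into blocks with subscripts $X$, $XY$, $YX$ and $Y$.

\begin{assum}\label{ass:inputs}
The inputs are a continuous probability density $p>0$ on $F$, with marginals $p_X$ and $p_Y$, a positive definite matrix field $c$ on $F$ of class $C^{2,\gamma}$, and an $\R^m$-valued function $b_Y$ of class $C^{1,\gamma}$, for some $\gamma\in(0,1]$. The block $c_X$ depends only on $x$, while $c_Y$ and $b_Y$ depend only on $y$.
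\end{assum}

If $c_X$ depended on $y$, the quadratic variation of $X$ would reveal part of the factor. The block $c_{XY}$ may depend on both variables.

\begin{defn}[Admissible measures]\label{def:class}
The class $\Pbar$ consists of the laws $\P$ on $\Omega$ under which
\begin{enumerate}
\item\label{it:dyn} $Z$ is a continuous semimartingale with $[Z]=\int_0^\cdot c(Z_t)dt$, and $Y-\int_0^\cdot c_Yb_Y(Y_t)dt$ is a local martingale;
\item\label{it:erg} $\frac1T\int_0^Tf(Z_t)dt\to\int_Ffp$ almost surely as $T\to\infty$, for every bounded continuous $f$.
\end{enumerate}
\end{defn}

The set $\Theta_X$ consists of the processes that are predictable for the filtration of $X$ and are $X$-integrable under every $\P\in\Pbar$. Wealth is the stochastic exponential $V^\theta=\mathcal E(\int_0^\cdot\theta_t^\top dX_t)$, and
\[
g(\theta;\P)=\sup\Big\{\ell\in\R:\ \liminf_{T\to\infty}\tfrac1T\log V_T^\theta\ge\ell\quad\P\text{-a.s.}\Big\}.
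\]
This defines \eqref{eq:problem}. An infimum over the empty set is $+\infty$.

\begin{remark}\label{rem:classes}
The class $\Pcal$ of \cite{BIMT} imposes \ref{it:erg} for all locally bounded $p$-integrable $f$, so $\Pcal\subset\Pbar$. For an observed factor the distinction does not affect the value, because the lower bound in \cite{BIMT} uses only compactly supported continuous $f$. All our growth guarantees apply to $\Pcal$, and Theorems~\ref{thm:speed} and~\ref{thm:gauss} hold for both classes. The general worst-case measure of Proposition~\ref{prop:worst} is shown to lie in $\Pbar$ only.
\end{remark}

\section{Solving the latent problem: a heuristic approach}\label{sec:heur}

An investor who sees only $X$ cares only about its law. If $X$ has drift $c_Xb$ in its own filtration, her best growth rate is the time average of $\frac12b^\top c_Xb$. This is the relative entropy rate of $X$ with respect to the driftless diffusion. The adversary therefore wants to produce the dependence prescribed by $p$ while keeping this entropy small.

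He cannot anticipate the noise of $Y$, since the drift of $Y$ is fixed in the joint filtration. The block $c_{XY}$ seems to restrict him further, but it does not. Suppose he would like $X$ to copy the noise of $Y$. He can record the increment of that noise over a short interval, and steer $X$ by the same amount over the next one. The steering drift is very large. To an observer of $X$, however, it only produces a Brownian bridge with a Gaussian endpoint, which is a Brownian motion.

One difficulty remains. When $c_{XY}\neq0$, the fluctuations of the current bridge reveal part of the next target. The remedy is to drive the bridge by
\begin{equation}\label{eq:JY}
\beta_t=W_t-\int_0^t\frac{W_s}{s}\,ds
\end{equation}
instead of the original noise $W$ of $X$. The process $\beta$ is a Brownian motion with the same quadratic covariations as $W$, and yet $(\beta_t)_{t\le\delta}$ is independent of $W_\delta$ \cite{JY}.

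We thus expect $\lat$ to be the least entropy rate over all nonanticipating stationary couplings with marginal $p$, whatever their quadratic covariation.

\section{Rigorous problem formulation}\label{sec:rig}

\subsection{Assumptions}

Write $|v|_c^2=v^\top c_X(x)v$ and
\[
L_X=\tfrac12\Tr(c_X\nabla_x^2),\qquad L_Y=\tfrac12\Tr(c_Y\nabla_y^2)+(c_Yb_Y)^\top\nabla_y.
\]

\begin{assum}\label{ass:erg}\leavevmode
\begin{enumerate}
\item The $L_Y$-diffusion does not explode in $D$ and has invariant density $p_Y$.
\item There is $\widehat\phi\in C^2(E)$ such that the diffusion with generator $\widehat L=L_X+(c_X\nabla\widehat\phi)^\top\nabla_x$ does not explode in $E$ and has invariant density $p_X$. Moreover, $\int_E|\nabla f_n-\nabla\widehat\phi|_c^2\,p_X\to0$ for some $f_n\in C_c^\infty(E)$.
\end{enumerate}
\end{assum}

We denote the semigroup of $L_Y$ by $P_t$, that of $\widehat L$ by $\widehat P_t$, and the law of the stationary $\widehat L$-diffusion by $\widehat\P$. We set
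\[
\lambda_\Pi=\frac12\int_E|\nabla\widehat\phi|_c^2\,p_X<\infty.
\]
Item (ii) says that the problem without a factor is well posed. It holds when $(c_X,p_X)$ satisfies the assumptions of \cite{KR}. In that case $\widehat\P$ is the worst-case model found there and $\lambda_\Pi$ is the robust growth rate. The $f_n$ are obtained by truncating $\widehat\phi$, multiplying by the cutoff functions that recurrence provides, and smoothing. For $d=1$ one has $\widehat\phi=\frac12\log(c_Xp_X)$. Note that Assumption~\ref{ass:erg} involves only the marginals of $p$.

\subsection{The class \texorpdfstring{$\Rcal$}{R}}

\begin{defn}[Stationary causal couplings]
The class $\Rcal$ consists of the laws $\Q$ on $\Omega$ under which $Z$ is stationary, $Z_0$ has density $p$, and
\begin{equation}\label{eq:causal}
\E^\Q[f(Y_{s+t})\mid Z_r,\ r\le s]=P_tf(Y_s),\qquad s,t\ge0,\quad f\in C_c(D).
\end{equation}
\end{defn}

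This definition does not mention $c_{XY}$, and $X$ need not be a semimartingale in the joint filtration.

Let $\W_x$ be the law of the $L_X$-diffusion started at $x$ and killed when it leaves $E$. For a law $\Q$ on $\Omega$, let $\Q^X_T$ be the law of $(X_t)_{t\le T}$. Let $H_T(\Q)$ be the relative entropy of $\Q^X_T$ with respect to the $L_X$-diffusion with the same initial law, and put
\[
h(\Q)=\sup_{T>0}\frac{H_T(\Q)}{T}.
\]
We write $\Ent(\cdot\,|\,\cdot)$ for relative entropy, and $\widehat\P_T$ for the restriction of $\widehat\P$ to $[0,T]$.

\section{Main results}\label{sec:main}

Assumptions~\ref{ass:inputs} and~\ref{ass:erg} are in force throughout this section.

\begin{thm}[Main result]\label{thm:main}
The robust growth rate over $\Pbar$ is
\begin{equation}\label{eq:main}
\lat=\inf_{\Q\in\Rcal}h(\Q)=\lambda_\Pi+\inf_{\Q\in\Rcal}\ \sup_{T>0}\frac1T\Ent\big(\Q^X_T\,\big|\,\widehat\P_T\big).
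\end{equation}
In particular, it does not depend on $c_{XY}$. If it is finite, the infima are attained, and there are $\theta^\circ\in\Theta_X$ and $\P^\circ\in\Pbar$ such that
\[
g(\theta;\P^\circ)\le\lat\le g(\theta^\circ;\P)\qquad\text{for all }\theta\in\Theta_X,\ \P\in\Pbar.
\]
\end{thm}

The two halves of the saddle point come from the following propositions.

\begin{prop}[Optimal strategy]\label{prop:strategy}
There is $\theta^\circ\in\Theta_X$, depending only on $E$ and $c_X$, such that $g(\theta^\circ;\P)\ge\inf_\Rcal h$ for every $\P\in\Pbar$.
\end{prop}

\begin{prop}[Worst-case measure]\label{prop:worst}
For every $\Q\in\Rcal$ with $h(\Q)<\infty$ there is $\P\in\Pbar$ such that $g(\theta;\P)\le h(\Q)$ for every $\theta\in\Theta_X$.
\end{prop}

We can now say when the factor has value.

\begin{thm}[Worthless factors]\label{thm:matter}\leavevmode
\begin{enumerate}
\item We have $\lat=\lambda_\Pi$ if and only if $X$ has law $\widehat\P$ under some $\Q\in\Rcal$.
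\item Fix $c$, $b_Y$, $p_X$, $p_Y$ and $q\in C_c^\infty(F;\R^{d\times m})$. For all sufficiently small $|\epsilon|$, the density
$p=p_Xp_Y+\epsilon\sum_{i,j}\partial_{x_i}\partial_{y_j}q_{ij}$
gives $\lat=\lambda_\Pi$.
\end{enumerate}
\end{thm}

In the last result we take $c_{XY}=0$ and vary the speed of the factor while keeping $p$ fixed. Replacing $c_Y$ by $sc_Y$ replaces $L_Y$ by $sL_Y$. Let $\lat(s)$ and $\lambda_\Pcal(s)$ be the resulting values for a latent and for an observed factor.

\begin{thm}[Slow and fast factors]\label{thm:speed}
Suppose that $c_{XY}=0$, that $p\ne p_Xp_Y$, and that the inputs also satisfy \cite[Assumptions~2.1 and~4.1]{BIMT}. Then $\lambda_\Pcal(s)>\lambda_\Pi$ for every $s>0$, and
\[
\frac{\lat(s)-\lambda_\Pi}{\lambda_\Pcal(s)-\lambda_\Pi}\longrightarrow1\qquad\text{both as }s\to0\text{ and as }s\to\infty.
\]
The same holds if $\Pbar$ is replaced by $\Pcal$ in \eqref{eq:problem}.
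\end{thm}

\section{Financial insights}\label{sec:fin}

\subsection{Summary of results in \texorpdfstring{\cite{BIMT}}{Binkert et al.}}\label{sec:recap}

The value $\lambda_\Pcal$ is defined like \eqref{eq:problem}, with the class $\Pcal$ and with strategies that may depend on the history of $Z$. Let $L=\frac12\Tr(c\nabla^2)+(c_Yb_Y)^\top\nabla_y$. Under the smoothness, integrability and recurrence conditions in Assumptions~2.1 and~4.1 of \cite{BIMT}, Theorem~5.2 there and its proof give
\begin{equation}\label{eq:observed}
\lambda_\Pcal=\sup_{\phi\in C_c^\infty(F)}\ -\int_F\Big(L\phi+\frac12|\nabla_x\phi|_c^2\Big)p<\infty.
\end{equation}
Along a maximizing sequence, the gradients converge in the norm $(\int|\cdot|_c^2\,p)^{1/2}$ to the optimal feedback $\nabla_x\phi^*$. By their Proposition~5.3, the diffusion with generator $L+(c_X\nabla_x\phi^*)^\top\nabla_x$ does not explode and has invariant density $p$. Together with \eqref{eq:main}, the definitions give $\lambda_\Pi\le\lat\le\lambda_\Pcal$.

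\subsection{Discussion}

An observed factor is a trading signal. A latent factor is useful in a different way: it can rule out price dynamics. The investor gains exactly when what she knows about $Y$ is incompatible with prices that follow the worst-case diffusion $\widehat\P$. Prices that stay correlated with a very slow factor must have a long memory, and prices that track a very fast factor must have a large short-term drift. Both effects can be exploited from prices alone, which explains Theorem~\ref{thm:speed}. A factor that moves on the time scale of the prices can hide inside their noise.

The results also show which inputs are worth estimating. The block $c_{XY}$ enters $\lambda_\Pcal$, but for a latent factor it carries no information about robust growth. The strategy $\theta^\circ$ is a countable mixture of functionally generated portfolios that use lagged prices as factors, and we make no claim about its speed of convergence. The Gaussian strategy below is much simpler.

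\section{Examples}\label{sec:ex}

\subsection{Ornstein--Uhlenbeck dynamics}

Let $E=\R^d$ and $D=\R^m$. Let $c$ be constant, let $p$ be the centered Gaussian density with covariance $\Sigma\succ0$, and let
\begin{equation}\label{eq:lyap}
c_Yb_Y(y)=-Ay,\qquad A\Sigma_Y+\Sigma_YA^\top=c_Y.
\end{equation}
The eigenvalues of $A$ then have positive real parts. Throughout, $\Sigma_X^{-1}$ and $c_X^{-1}$ denote the inverses of the blocks. Assumption~\ref{ass:erg} holds with $\nabla\widehat\phi(x)=-\frac12\Sigma_X^{-1}x$, and $\lambda_\Pi=\frac18\Tr(\Sigma_X^{-1}c_X)$.

We introduce two finite-dimensional problems. In the first, the variables are symmetric $S\in\R^{d\times d}$ and $R\in\R^{m\times m}$, skew-symmetric $\Lambda\in\R^{d\times d}$, and $\Gamma\in\R^{d\times m}$. Put
\[
\Sigma_R=\Sigma-\diag(0,R),\qquad
J=\begin{bmatrix}\Lambda-\frac12c_X&\ \Sigma_{XY}A^\top-\Gamma\end{bmatrix},\qquad
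\widetilde c=\begin{bmatrix}c_X&\Gamma\\ \Gamma^\top&c_Y-AR-RA^\top\end{bmatrix},
\]
and consider the semidefinite program
\begin{equation}\label{eq:sdp}
\text{minimize }\ \tfrac12\Tr(c_X^{-1}S)\quad\text{subject to}\quad
\begin{bmatrix}S&J\\ J^\top&\Sigma_R\end{bmatrix}\succeq0,\quad\widetilde c\succeq0,\quad R\succeq0.
\end{equation}
One should think of $R$ as the covariance of the filtering error, and of $\widetilde c$ as the instantaneous covariance of the prices and the filter.

In the second problem, the variables are symmetric $G_X\in\R^{d\times d}$ and $N\in\R^{m\times m}$, and $K\in\R^{m\times d}$. Put $G_Y=K^\top N$ and $G=[G_X\ \ G_Y]$. We maximize
\begin{equation}\label{eq:Psi}
\Psi=\Tr(G_YA\Sigma_{YX})-\tfrac12\Tr(G^\top c_XG\Sigma)-\tfrac12\Tr(G_Xc_X)-\tfrac12\Tr\big(N(c_Y+Kc_XK^\top)\big)
\end{equation}
subject to
\begin{equation}\label{eq:Xi}
N\succeq0,\qquad\Xi:=NA+A^\top N+G_Y^\top c_XG_Y\succeq0.
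\end{equation}

Call $\P\in\Pbar$ \emph{regular} if $\frac1T\int_0^TZ_tZ_t^\top dt\to\Sigma$ and $|Z_T|^2/T\to0$ almost surely. Finally, define $\widehat\Gamma$ and the symmetric matrix $\widehat R$ by
\[
\widehat\Gamma=\Sigma_{XY}A^\top+\tfrac12c_X\Sigma_X^{-1}\Sigma_{XY},\qquad
A\widehat R+\widehat RA^\top=c_Y-\widehat\Gamma^\top c_X^{-1}\widehat\Gamma.
\]

\begin{thm}[Gaussian inputs]\label{thm:gauss}\leavevmode
\begin{enumerate}
\item The minimum in \eqref{eq:sdp} and the maximum of \eqref{eq:Psi} are attained, and both equal $\lat$. The value is unchanged if $\Pbar$ is replaced by $\Pcal$ in \eqref{eq:problem}.
\item For a maximizer $(G_X,K,N)$ define
\begin{equation}\label{eq:strategy}
\theta_t=G_XX_t+G_YM_t,\qquad dM_t=-AM_tdt+K(dX_t-c_X\theta_tdt),\quad M_0=KX_0.
\end{equation}
Then $M-KX$ is a moving average of $X$ with exponentially decaying weights. For every regular $\P$, almost surely,
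\begin{equation}\label{eq:guarantee}
\liminf_{T\to\infty}\frac1T\Big(\log V^\theta_T-\frac12\int_0^T(Y_t-M_t)^\top\Xi\,(Y_t-M_t)dt\Big)\ge\lat.
\end{equation}
In particular, $g(\theta;\P)\ge\lat$.
\item We have $\lat=\lambda_\Pi$ if and only if $\widehat R\succeq0$.
\end{enumerate}
\end{thm}

The process $M$ has the form of a Kalman filter, but in a general model it need not be close to $Y$. By \eqref{eq:guarantee}, the tracking error can only add to the guaranteed growth. For $A=\diag(\kappa_1,\dots,\kappa_m)$, the matrix in (iii) is the Pick matrix
\[
\widehat R_{ij}=\frac{(c_Y-\widehat\Gamma^\top c_X^{-1}\widehat\Gamma)_{ij}}{\kappa_i+\kappa_j}.
\]

\subsection{Pairs trading}

Let $d=m=1$, with $X$ a spread and $Y$ its central tendency. Write $A=\kappa$ and
\[
a=\frac{c_X}{2\Sigma_X},\qquad r=\frac{\Sigma_{XY}}{\sqrt{\Sigma_X\Sigma_Y}},\qquad\rho=\frac{c_{XY}}{\sqrt{c_Xc_Y}}.
\]
Then $\widehat\Gamma=\widehat\rho\sqrt{c_Xc_Y}$, with $\widehat\rho$ as in \eqref{eq:scalar}.

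\begin{cor}\label{cor:scalar}
For Gaussian inputs with $d=m=1$ we have $\lat=\lambda_\Pi+\kappa(|\widehat\rho|-1)_+^2/(1-r^2)$. Hence the latent factor is worthless if and only if
\[
|r|\le\frac{2\sqrt{a\kappa}}{a+\kappa}.
\]
In Theorem~\ref{thm:gauss}(ii) one can take $K=\sgn(r)\sqrt{c_Y/c_X}$ and
\[
\theta_t=-\frac{X_t}{2\Sigma_X}+\frac{K(|\widehat\rho|-1)_+}{\Sigma_Y(1-r^2)}\Big(M_t-\frac{\Sigma_{XY}}{\Sigma_X}X_t\Big).
\]
\end{cor}

For $d=1$, the worst-case model of \cite[Section~7.2]{BIMT} is the Ornstein--Uhlenbeck process with the given inputs. Its Lyapunov equation gives
\begin{equation}\label{eq:obsgauss}
\lambda_\Pcal-\lambda_\Pi=\frac1{2c_X}(\widehat\Gamma-c_{XY})\big(\Sigma_Y-\Sigma_{YX}\Sigma_X^{-1}\Sigma_{XY}\big)^{-1}(\widehat\Gamma-c_{XY})^\top.
\end{equation}
For $m=1$ this is the second formula in \eqref{eq:scalar}. So if $\rho=0$ and $r\neq0$, the investor keeps the fraction $(1-1/|\widehat\rho|)_+^2$ of the improvement when the factor is hidden.

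Consider the inputs of the central tendency model in \cite[Section~7.3]{BIMT}, in which $X$ reverts to $Y$ at speed $\kappa_X$ and $\rho=0$. There
\[
\Sigma_Y=\frac{c_Y}{2\kappa},\qquad\Sigma_{XY}=\frac{\kappa_X}{\kappa_X+\kappa}\Sigma_Y,\qquad\Sigma_X=\frac{c_X}{2\kappa_X}+\Sigma_{XY}.
\]
With $c_X=0.04$ and $\kappa=1/2$ we obtain the following values.
\begin{center}
\begin{tabular}{cc|cccc}
$c_Y$&$\kappa_X$&$\widehat\rho$&$\lambda_\Pi$&$\lat$&$\lambda_\Pcal$\\ \hline
$0.0225$&$1$&$15/28$&$1/7$&$1/7$&$11/32$\\
$0.0025$&$50$&$1.85$&$1.74$&$4.16$&$13.27$
\end{tabular}
\end{center}
The first row uses the parameters of \cite{BIMT}. The improvement of about $0.2$ found there disappears entirely when the central tendency is not observed. For the same $c_X$ and $\Sigma$, the speed $\kappa$ would have to be about twelve times larger or smaller than $a$ for the factor to matter. In the second row, which is rounded, the latent factor more than doubles the robust growth rate.

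\begin{remark}
In the scalar case, \eqref{eq:scalar} shows that $\lat=\inf_{|\rho|<1}\lambda_\Pcal$. With two factors, hiding them can cost more than the worst correlation does. Take $d=1$, $c_X=1$, $c_Y=I_2$, $A=\diag(1,9)$, $\Sigma_X=\frac16$ and $\Sigma_{XY}=(\frac3{16},\frac1{16})$. Then $\widehat\Gamma=(\frac34,\frac34)$ and $\widehat R\succ0$, so $\lat=\lambda_\Pi$. But $|\widehat\Gamma|>1>|c_{XY}|$, so \eqref{eq:obsgauss} is bounded away from zero over all admissible $c_{XY}$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For an autonomous latent factor, we have identified robust growth under ergodicity with a minimal entropy rate over causal couplings. The formula shows when knowledge of the factor is useless to an investor who cannot see it, and for Gaussian inputs it leads to a finite-dimensional solution.

Two questions remain open. We have not treated factors whose dynamics depend on the prices, which \cite{BIMT} allows. Outside the Gaussian case, we also do not know whether the value over $\Pcal$ always equals the value over $\Pbar$.

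\appendix
\section{Proofs}\label{sec:proofs}

We use three standard facts.

\emph{Girsanov's theorem and entropy.} Under a law on $C([0,T];E)$ that is absolutely continuous with respect to the $L_X$-diffusion,
\begin{equation}\label{eq:drift}
dX_t=c_X(X_t)b_tdt+c_X^{1/2}(X_t)d\beta_t
\end{equation}
in the filtration of $X$, where $\beta$ is a Brownian motion. Moreover, $H_T<\infty$ if and only if \eqref{eq:drift} holds with $\E\int_0^T|b_t|_c^2dt<\infty$, and then $H_T=\frac12\E\int_0^T|b_t|_c^2dt$. The same is true relative to the $\widehat L$-diffusion, with $b-\nabla\widehat\phi(X)$ in place of $b$ in these integrals. See \cite{Leonard}; killing is handled by stopping at the exit times of compact sets.

\emph{Doob's theorem.} The $\widehat L$-diffusion, the $L_Y$-diffusion and independent products of these are irreducible and strong Feller, and have invariant probabilities. So they are recurrent, their invariant probabilities are unique, and they converge in total variation from every starting point.

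\emph{Echeverr\'ia's theorem} \cite[Theorem~4.9.17]{EK}. Let $L$ be a diffusion operator with continuous coefficients on an open set. If a probability $\mu$ satisfies $\int Lf\,d\mu=0$ for all $f\in C_c^\infty$, then the martingale problem for $L$ has a stationary solution with marginal $\mu$.

\begin{lem}\label{lem:entropy}\leavevmode
\begin{enumerate}
\item For $\P\in\Pbar$ and $\theta\in\Theta_X$ we have $g(\theta;\P)\le\liminf_{T\to\infty}H_T(\P)/T$.
\item For $\Q\in\Rcal$ we have $H_T(\Q)=\lambda_\Pi T+\Ent(\Q_T^X\,|\,\widehat\P_T)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Stochastic integrals do not change when we pass to the filtration of $X$. Let $H_T<\infty$, and let $V$ be a wealth process in that filtration. Then $V/V^b$ is a positive local martingale and $\E\log V_T^b=H_T$. Jensen's inequality gives
\begin{equation}\label{eq:kelly}
\E\log V_T\le H_T.
\end{equation}
Apply this to $V=(1+V^\theta)/2\ge1/2$, and use Fatou's lemma along a sequence of times realizing the lower limit.

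(ii) Since $\E\int_0^T|\nabla\widehat\phi(X_t)|_c^2dt=2\lambda_\Pi T$, the two entropies are finite together. Suppose they are finite. For $f\in C_c^\infty(E)$, stationarity and the invariance of $p_X$ for $\widehat L$ give
\[
\E\int_0^T\nabla f(X_t)^\top c_X(X_t)b_tdt=-T\int_E(L_Xf)p_X=T\int_E\nabla f^\top c_X\nabla\widehat\phi\ p_X.
\]
Taking $f=f_n$ and passing to the limit yields $\E\int_0^T\nabla\widehat\phi^\top c_Xb\,dt=2\lambda_\Pi T$. Now expand $|b-\nabla\widehat\phi|_c^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:strategy}}

\emph{Step 1: the strategy.} For each $k\ge0$, fix a countable subset of $C_c^\infty(E^{k+2})$ that is uniformly dense in $C_0(E^{k+2})$. Enumerate by $i\ge1$ all triples $(\delta,k,f)$, where $\delta\in\{2^{-j}:j\ge0\}$ and $f$ belongs to the $k$th subset. For such a triple and $\xi=(x_0,\dots,x_k)$, put
\[
u(t,x;\xi)=\E^{\W_x}\big[e^{f(\xi,X_t)}\big],\qquad\Upsilon(\xi,x)=f(\xi,x)-\log u(\delta,x_k;\xi),
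\]
with $f=0$ at the cemetery point. Then $|\log u|\le\|f\|_\infty$. By the interior Schauder estimates on an exhaustion of $E$, the function $u(\cdot,\cdot;\xi)$ belongs to $C^{1,2}([0,\delta]\times E)$ and solves $\partial_tu=L_Xu$. Both $u$ and $\nabla_xu$ are jointly continuous. In particular, $\Upsilon$ is bounded and continuous.

For $s\ge k\delta$ let $\xi_s=(X_{s-k\delta},\dots,X_{s-\delta},X_s)$. On $(s,s+\delta]$ use the position $\nabla_x\log u(s+\delta-t,X_t;\xi_s)$. By It\^o's formula, under every $\P\in\Pbar$ this multiplies wealth between times $s$ and $t$ by
\[
u(s+\delta-t,X_t;\xi_s)/u(\delta,X_s;\xi_s).
\]
Over the whole period, log wealth increases by $\Upsilon(\xi_s,X_{s+\delta})$.

For $v\in[0,\delta)$, let $V^{i,v}$ be the wealth obtained by holding cash until time $i+k\delta+v$ and repeating this trade from then on. Define
\[
V^i=\frac1\delta\int_0^\delta V^{i,v}dv,\qquad V^\circ=\sum_{i\ge1}2^{-i}V^i.
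\]
These processes are explicit functions of the price path. On a bounded time interval only finitely many $V^i$ differ from $1$. By the stochastic Fubini theorem, $V^\circ=V^{\theta^\circ}$, where $\theta^\circ$ is the wealth-weighted average of the individual positions. It is locally bounded, so $\theta^\circ\in\Theta_X$. Jensen's inequality in $v$ gives constants $C_i$ with
\begin{equation}\label{eq:lower}
\log V_T^\circ\ge\frac1\delta\int_0^T\Upsilon(X_t,X_{t+\delta},\dots,X_{t+(k+1)\delta})dt-C_i,\qquad T\ge0.
\end{equation}

\emph{Step 2: a limiting law.} Fix $\P\in\Pbar$, and let $\mathbb D$ be the set of nonnegative dyadic rationals. The martingale problem for $L_Y$ is well posed, so \eqref{eq:causal} holds under $\P$. Take $s_1<\dots<s_n$ and $t$ in $\mathbb D$, $\Phi\in C_c(F^n)$ and $f\in C_c(D)$. The bounded process
\[
\eta_r=\Phi(Z_{r+s_1},\dots,Z_{r+s_n})\big(f(Y_{r+s_n+t})-P_tf(Y_{r+s_n})\big)
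\]
satisfies $\E[\eta_r\eta_{r'}]=0$ for $|r-r'|\ge t$. Hence $\E(\int_0^T\eta_rdr)^2=O(T)$. The Borel--Cantelli lemma along the squares gives $\frac1T\int_0^T\eta_rdr\to0$ almost surely.

Fix a path on which this holds for countable dense sets of $\Phi$ and $f$ and all dyadic times, and on which the occupation measure converges weakly to $p$. Put $\ell=\liminf_T\frac1T\log V^\circ_T$. It suffices to show that if $\ell<\infty$, then $h(\Q)\le\ell$ for some $\Q\in\Rcal$.

Choose $T_n\to\infty$ realizing $\ell$, and let $\Q_n$ be the law on $F^{\mathbb D}$ of $(Z_{r+s})_{s\in\mathbb D}$ when $r$ is uniform on $[0,T_n]$. Each one-time marginal converges to $p$, so the sequence is tight. Let $\Q$ be a limit point. It is invariant under dyadic shifts and has marginal $p$. By the choice of the path it satisfies \eqref{eq:causal} at dyadic times. By \eqref{eq:lower}, $\E^\Q\Upsilon\le\delta\ell$ for every triple.

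\emph{Step 3: the entropy bound.} Let $\nu$ be the $\Q$-law of $(X_0,X_\delta,\dots,X_{(k+1)\delta})$. Let $\nu^0$ be the $\Q$-law of $(X_0,\dots,X_{k\delta})$, extended by one step of the killed $L_X$-diffusion. By Jensen's inequality,
\[
\int f\,d\nu-\log\int e^fd\nu^0\le\E^\Q\Upsilon\le\delta\ell.
\]
The outer inequality extends by approximation to all bounded measurable $f$ on $E^{k+2}$. Adding a large constant to $f$ on $E^{k+2}$ makes the contribution of the cemetery negligible. The variational formula for relative entropy therefore gives $\Ent(\nu\,|\,\nu^0)\le\delta\ell$.

By the chain rule, the law of $(X_0,X_\delta,\dots,X_{n\delta})$ has entropy at most $n\delta\ell$ relative to the $L_X$-diffusion started from $p_X$. Letting $\delta\to0$ shows that, for dyadic $T$, the law of $(X_t)_{t\in\mathbb D\cap[0,T]}$ has entropy at most $\ell T$. By absolute continuity, $X$ extends to a continuous $E$-valued path.

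At dyadic times $Y$ has the law of the stationary $L_Y$-diffusion, so it extends to a continuous $D$-valued path. Stationarity and \eqref{eq:causal} extend to all times by continuity. The bound $H_T\le\ell T$ extends because $H_T$ is nondecreasing in $T$. Thus $\Q\in\Rcal$ and $h(\Q)\le\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:worst}}

By an $L_Y$-diffusion on a filtered space we mean a solution of
\[
dY_t=c_Yb_Y(Y_t)dt+\sigma(Y_t)dB_t,\qquad\sigma=c_Y^{1/2},
\]
where $B$ is a Brownian motion of that filtration. The coefficients are locally Lipschitz, so $Y=\mathcal S(Y_0,B)$ for a measurable solution map $\mathcal S$. The following lemma is the key step.

\begin{lem}[Prescribing the covariation]\label{lem:cov}
Let $(X',Y')$ be a continuous adapted $F$-valued process on $[0,T]$, started at $(x,y)$. Suppose that $Y'$ is an $L_Y$-diffusion and that the law of $X'$ is absolutely continuous with respect to $\W_x$. Then there are laws $\P^n$ on $C([0,T];F)$ such that
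\begin{enumerate}
\item $Z_0=(x,y)$ and Definition~\ref{def:class}\ref{it:dyn} holds on $[0,T]$ under $\P^n$;
\item the law of $X$ under $\P^n$ equals the law of $X'$;
\item $\P^n$ converges weakly to the law of $(X',Y')$.
\end{enumerate}
\end{lem}

\begin{proof}
We first check the properties of \eqref{eq:JY}. In one dimension, $\E[\beta_sW_u]$ equals $0$ for $u\ge s$ and $-u\log(s/u)$ for $u<s$. Hence $\E[\beta_s\beta_t]=\int_0^s\log(s/u)du=s$ for $s\le t$. So $\beta$ is a Brownian motion, and its restriction to $[0,\delta]$ is independent of $W_\delta$.

\emph{Kernels.} Put $\delta=T/n$ and $t_k=k\delta$. Let $\lfloor\cdot\rfloor$ denote rounding to the lattice $\delta^2\mathbb Z^m$. If $B'$ drives $Y'$, set $\Delta'_k=\lfloor B'_{t_{k+1}}-B'_{t_k}\rfloor$. This variable is independent of $X'|_{[0,t_k]}$ and $\Delta'_0,\dots,\Delta'_{k-1}$ taken together.

Let $\mu_k$ be the conditional law of $X'|_{[t_k,t_{k+1}]}$ given $X'|_{[0,t_k]}$ and $\Delta'_0,\dots,\Delta'_k$. The $\Delta'_j$ take countably many values, so almost surely $\mu_k\ll\W_{X'_{t_k}}$. Thus \eqref{eq:drift} holds under $\mu_k$.

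Let $\mu_k(\,\cdot\mid\beta)$ be the conditional law of the path given the Brownian motion $\beta$ in \eqref{eq:drift}. Future increments of $\beta$ are independent of the past of the path. Hence the restriction of this kernel to an initial time interval depends only on the restriction of $\beta$ to that interval.

\emph{Construction.} Put $\varrho=c_Y^{-1/2}c_{YX}c_X^{-1/2}$ and $O=[\varrho\ \ (I-\varrho\varrho^\top)^{1/2}]$. Then $O$ is locally Lipschitz and $OO^\top=I_m$. Let $W=(W^1,W^2)$ be a Brownian motion in $\R^d\times\R^m$, and let $\Delta_0$ be an independent copy of $\Delta_0'$. Start from $Z_0=(x,y)$. Given $Z|_{[0,t_k]}$ and $\Delta_0,\dots,\Delta_k$, proceed as follows.
\begin{enumerate}[label=(\alph*)]
\item Let $\beta^k$ be the transform \eqref{eq:JY} of $(W^1_{t_k+t}-W^1_{t_k})_{t\le\delta}$.
\item With independent randomness, draw $X|_{[t_k,t_{k+1}]}$ from $\mu_k(\,\cdot\mid\beta^k)$. Here $\mu_k$ is evaluated at $X|_{[0,t_k]}$ and $\Delta_0,\dots,\Delta_k$.
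\item On $[t_k,t_{k+1}]$, solve $dY=c_Yb_Y(Y)dt+\sigma(Y)O(X,Y)dW$.
\item Set $\Delta_{k+1}=\lfloor O(Z_{t_k})(W_{t_{k+1}}-W_{t_k})\rfloor$.
\end{enumerate}

Let $\Gcal_t$ be generated by $\Delta_0$ and $(W_s,X_s)_{s\le t}$. By the property of the kernels just noted, the conditional law of $(\Delta_0,X|_{[0,t]})$ given $W$ depends only on $W|_{[0,t]}$. So $W$ is a $\Gcal$-Brownian motion, and (c) has a unique solution up to explosion. The process $B=\int O(Z)dW$ is a Brownian motion, so $Y=\mathcal S(y,B)$ does not explode. Let $\P^n$ be the law of $Z$.

\emph{Proof of (i).} On each interval, $X$ is the sum of $\int c_X^{1/2}(X)d\beta^k$ and a continuous process of finite variation. The integral is a limit of Riemann sums, so it is the same in the filtration $\Gcal$. There $\beta^k$ differs from the increment of $W^1$ by a process of finite variation. The $\Gcal$-martingale part of $X$ is therefore $\int c_X^{1/2}(X)dW^1$, and
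\[
d[X,Y]_t=c_X^{1/2}\varrho^\top c_Y^{1/2}(Z_t)dt=c_{XY}(Z_t)dt.
\]
Thus Definition~\ref{def:class}\ref{it:dyn} holds in $\Gcal$. It passes to the smaller filtration of $Z$.

\emph{Proof of (ii).} Given $\Gcal_{t_k}$, the process $\beta^k$ is a Brownian motion independent of $W_{t_{k+1}}-W_{t_k}$. So the new piece of $X$ has law $\mu_k$ and is independent of $\Delta_{k+1}$, which has the law of $\Delta'_0$. By induction,
\begin{equation}\label{eq:samelaw}
(X,\Delta_0,\dots,\Delta_{n-1})\overset{d}{=}(X',\Delta'_0,\dots,\Delta'_{n-1}).
\end{equation}

\emph{Proof of (iii).} The laws of $X$ and of $Y$ do not depend on $n$, so $(\P^n)$ is tight. Since $O$ is bounded and continuous,
\[
\sum_k\E\int_{t_k}^{t_{k+1}}|O(Z_t)-O(Z_{t_k})|^2dt\longrightarrow0.
\]
The total rounding error is at most $\sqrt m\,n\delta^2\to0$, and $\Delta_0\to0$ in probability. By Doob's inequality, the linear interpolation of the values $\sum_{j<k}\Delta_j$ at the times $t_k$ is uniformly close to $B$ in probability. The same interpolation for the $\Delta_j'$ is uniformly close to $B'$. By \eqref{eq:samelaw}, $(X,B)$ converges in law to $(X',B')$.

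The law of $B$ is fixed. Lusin's theorem applied to $\mathcal S(y,\cdot)$ then shows that $(X,Y)$ converges in law to $(X',Y')$.
\end{proof}

This construction uses only disintegrations and semimartingale decompositions. These can be chosen measurably in the underlying law; see \cite{NN} for the latter. So $\P^n$ depends measurably on any parameter on which the law of $(X',Y')$ does.

A law in $\Rcal$ need not be ergodic. We shall restart it repeatedly, and the next lemma lets the true factor catch up with each new copy.

\begin{lem}\label{lem:couple}
Let $Y''$ be an $L_Y$-diffusion, and let $Y_0'\in D$ be measurable at time zero. After adding an independent Brownian motion to the filtration, there is an $L_Y$-diffusion $Y'$ started at $Y_0'$ that agrees with $Y''$ after an almost surely finite time.
\end{lem}

\begin{proof}
We use the reflection coupling of Lindvall and Rogers \cite{LR}. Fix concentric balls $U_1\subset U_2$ with closure in $D$. Drive $Y'$ by the independent Brownian motion until both processes lie in $\overline U_1$. This happens in finite time by recurrence.

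Then put $\zeta=Y''-Y'$ and $e=\sigma(Y')^{-1}\zeta/|\sigma(Y')^{-1}\zeta|$. Drive $Y'$ by $(I-2ee^\top)dB''$, where $B''$ drives $Y''$, until the processes meet or one leaves $U_2$. The diffusion coefficient of $\zeta$ is
\[
\sigma(Y'')-\sigma(Y')+\frac{2\zeta e^\top}{|\sigma(Y')^{-1}\zeta|}.
\]
The first difference is of order $|\zeta|$, and the last term acts in the direction of $\zeta$. So if $U_2$ is small, $|\zeta|$ has bounded drift, and its diffusion coefficient is bounded and bounded away from zero. Both processes have bounded coefficients in $U_2$. If $U_1$ is small enough, they therefore meet before either leaves $U_2$ with conditional probability at least $1/2$.

Repeat the two stages until they meet, and use the same noise afterwards.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Let $\mathsf d(\mu,\nu)$ be the supremum of $|\int f\,d(\mu-\nu)|$ over $1$-Lipschitz functions $f:F\to[0,1]$. It metrizes weak convergence and is at most the total variation distance $\|\mu-\nu\|$.

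\emph{Step 1: one block.} Fix $\tau,\ell\ge1$ and $z=(x,y)$. We define $(X',Y')$ on $[0,\tau+\ell]$. Up to time $\tau$, its components are independent $\widehat L$- and $L_Y$-diffusions started at $x$ and $y$. From time $\tau$ on, let $(X',Y'')$ follow $\Q(\,\cdot\mid X_0=X'_\tau)$, conditionally independently of the past. Continue $Y'$ by Lemma~\ref{lem:couple}.

The process $(X',Y')$ satisfies the hypotheses of Lemma~\ref{lem:cov}, because $h(\Q)<\infty$ and $X'_\tau$ has a density. The law of $X'$ \emph{does not depend on $y$}.

Put $\alpha(x)=\|\widehat P_\tau(x,\cdot)-p_X\|$ and $\alpha'(y)=\|P_\tau(y,\cdot)-p_Y\|$. If $(X'_\tau,Y'_\tau)$ had density $p_Xp_Y$, then $(X',Y'')$ would have law $\Q$. Let $\varsigma<\infty$ be the time that the coupling takes in that case. Its law depends on neither $\tau$ nor $\ell$. The expected normalized occupation measure $\mathfrak m_z$ of $(X',Y')$ therefore satisfies
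\[
\mathsf d(\mathfrak m_z,p)\le\alpha(x)+\alpha'(y)+\frac{\tau+\E[\varsigma\wedge\ell]}{\tau+\ell}.
\]

For each $j\ge1$, choose $\tau_j$ so that the corresponding functions satisfy $\int\alpha_jp_X+\int\alpha_j'p_Y\le4^{-j}$. Then choose $\ell_j$ so that the last term above is at most $2^{-j}$. Let $\P_{j,z}$ be the first law in the sequence of Lemma~\ref{lem:cov} whose expected normalized occupation measure $\mathfrak m_{j,z}$ is within $2^{-j}$ of $\mathfrak m_z$. It depends measurably on $z$, and
\begin{equation}\label{eq:blockerr}
\mathsf d(\mathfrak m_{j,z},p)\le\alpha_j(x)+\alpha'_j(y)+2^{1-j}.
\end{equation}

\emph{Step 2: concatenation.} Start with $Z_0\sim p$. In stage $j=1,2,\dots$, run $n_j\ge(\tau_{j+1}+\ell_{j+1})^4$ successive blocks, each with law $\P_{j,z}$, where $z$ is the current state. Let $\P$ be the resulting law. Let $0=T_0<T_1<\cdots$ be the deterministic endpoints of the blocks, and let $j(k)$ be the stage of the block starting at $T_k$.

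Definition~\ref{def:class}\ref{it:dyn} holds under $\P$, and $Y$ is a stationary $L_Y$-diffusion. Given the whole past, the law of $X$ on a block depends only on its starting point, and it carries $p_X$ to $p_X$. So within each stage, $(X_{T_k})$ is a stationary sequence, and so is $(Y_{T_k})$.

\emph{Step 3: ergodicity.} Apply the maximal ergodic inequality to these two sequences separately. Outside an event of probability at most $2^{-j}$, the averages of $\alpha_j(X_{T_k})$ and of $\alpha_j'(Y_{T_k})$ over every initial segment of stage $j$ are at most $2^{-j}$. The Borel--Cantelli lemma and \eqref{eq:blockerr} give
\begin{equation}\label{eq:cesaro}
\frac1{T_n}\sum_{k<n}(T_{k+1}-T_k)\,\mathsf d\big(\mathfrak m_{j(k),Z_{T_k}},p\big)\longrightarrow0\qquad\P\text{-a.s.}
\end{equation}
For a $1$-Lipschitz $f:F\to[0,1]$, the variables
\[
\int_{T_k}^{T_{k+1}}f(Z_t)dt-(T_{k+1}-T_k)\int f\,d\mathfrak m_{j(k),Z_{T_k}}
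\]
are martingale differences bounded by $T_{k+1}-T_k$. After the first stage, $T_{k+1}-T_k\le k^{1/4}$, while $T_k\ge k$. By the strong law for martingales, their sum over $k<n$ is $o(T_n)$. Together with \eqref{eq:cesaro} and $T_{n+1}/T_n\to1$, this gives $\frac1T\int_0^Tf(Z_t)dt\to\int fp$ almost surely. Countably many such $f$ determine weak convergence, so $\P\in\Pbar$.

\emph{Step 4: growth.} By the chain rule, a block of stage $j$ contributes $\lambda_\Pi\tau_j+H_{\ell_j}(\Q)$ to the entropy of $X$. Lemma~\ref{lem:entropy}(ii) gives $\lambda_\Pi\le h(\Q)$, so $H_{T_n}(\P)\le h(\Q)T_n$ for every $n$. Lemma~\ref{lem:entropy}(i) completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:matter}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:strategy} and~\ref{prop:worst} give the first equality in \eqref{eq:main}. Lemma~\ref{lem:entropy}(ii) gives the second.

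For $C<\infty$, the set $\{\Q\in\Rcal:h(\Q)\le C\}$ is tight. Indeed, the law of $Y$ is fixed, and on each $[0,T]$ the laws of $X$ have bounded entropy relative to a fixed measure. The class $\Rcal$ is weakly closed, since $P_tf$ is bounded and continuous, and $h$ is lower semicontinuous on it. So a finite infimum is attained. We obtain $\P^\circ$ by applying Proposition~\ref{prop:worst} to a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matter}]
Part (i) follows from \eqref{eq:main} and attainment.

For (ii), we use the positive continuous versions of the invariant densities $p_X$ and $p_Y$. For small $|\epsilon|$, $p$ is a positive density with these marginals. Let $\phi\in C_c^\infty(F)$. Then $\int(\widehat L+L_Y)\phi\ p_Xp_Y=0$. Since $\partial_{y_j}$ commutes with $\widehat L$ and $\partial_{x_i}$ commutes with $L_Y$,
\[
\int_F(\widehat L+L_Y)\phi\ p=-\epsilon\sum_{i,j}\int_F\big(\partial_{x_i}q_{ij}\,\widehat L\partial_{y_j}\phi+\partial_{y_j}q_{ij}\,L_Y\partial_{x_i}\phi\big).
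\]
Integrate the second-order parts of $\widehat L$ and $L_Y$ by parts once. The right side becomes $-\epsilon\sum_{i,j}\int w_{ij}\partial_{x_i}\partial_{y_j}\phi$, where $w$ is continuous, has compact support and does not depend on $\epsilon$ or $\phi$. Hence $\int(\widetilde L\phi)p=0$ for
\[
\widetilde L=\widehat L+L_Y+\sum_{i,j}\frac{\epsilon w_{ij}}{p}\partial_{x_i}\partial_{y_j}.
\]
For small $|\epsilon|$ this operator is elliptic. Echeverr\'ia's theorem gives a stationary solution with marginal $p$. Up to explosion, its components are an $\widehat L$-diffusion and an $L_Y$-diffusion in the joint filtration. Neither explodes. So its law belongs to $\Rcal$, and (i) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}

\emph{Step 1: the observed value.} Let $\mathbb H$ be the closure of $\{\nabla_x\phi:\phi\in C_c^\infty(F)\}$ for the inner product $\langle v,w\rangle=\int v^\top c_Xw\,p$. In this proof $\|\cdot\|$ denotes its norm. Cutting off in $y$ shows that $\nabla\widehat\phi\in\mathbb H$.

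When $c_{XY}=0$, the assumptions of \cite{BIMT} are preserved if $c_Y$ is multiplied by $s$: their fields $\ell_X,\ell_Y$ do not change, and their $\mathbf u$ is multiplied by $s$. So \eqref{eq:observed} holds for every $s>0$, with $L=L_X+sL_Y$. By the Riesz theorem there are $v_0,v_1\in\mathbb H$ with
\[
-\int(L_X\phi)p=\langle v_0,\nabla_x\phi\rangle,\qquad-\int(L_Y\phi)p=\langle v_1,\nabla_x\phi\rangle,\qquad\lambda_\Pcal(s)=\tfrac12\|v_0+sv_1\|^2.
\]
The optimal feedback of Section~\ref{sec:recap} is $v_0+sv_1$. The corresponding diffusion has invariant density $p$, so
\[
\langle v_0+sv_1,\nabla f\rangle=-\int(L_Xf)p_X=\langle\nabla\widehat\phi,\nabla f\rangle,\qquad f\in C_c^\infty(E).
\]
Taking $f=f_n$ and passing to the limit, we get $\lambda_\Pcal(s)-\lambda_\Pi=\frac12\|v_0+sv_1-\nabla\widehat\phi\|^2$.

If this vanishes for some $s>0$, then $p$ annihilates $(\widehat L+sL_Y)\phi$ for all $\phi$. If $v_0=\nabla\widehat\phi$, then almost every section $p(\cdot,y)$ annihilates the range of $\widehat L$ on test functions. If $v_1=0$, the same holds for the sections $p(x,\cdot)$ and $L_Y$. In each case the theorems of Echeverr\'ia and Doob give $p=p_Xp_Y$, which is excluded.

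The latent value over $\Pcal$ lies between $\lat(s)$ and $\lambda_\Pcal(s)$. It is therefore enough to prove
\begin{equation}\label{eq:limits}
\liminf_{s\to0}\lat(s)\ge\tfrac12\|v_0\|^2,\qquad\liminf_{s\to\infty}s^{-2}\lat(s)\ge\tfrac12\|v_1\|^2.
\end{equation}
Below, expectations refer to a minimizer in \eqref{eq:main} for the speed $s$.

\emph{Step 2: slow factors.} Fix $\phi\in C_c^\infty(F)$ and $\epsilon>0$, and put $\Upsilon=-L_X\phi-\frac12|\nabla_x\phi|_c^2$. For fixed $y$, the strategy $\nabla_x\phi(X,y)$ has log wealth at least $\int_0^T\Upsilon(X_t,y)dt-2\sup|\phi|$.

Choose $y_1,\dots,y_n$ so that each $\Upsilon(\cdot,y)$ is uniformly within $\epsilon$ of some $\Upsilon(\cdot,y_i)$. Divide the initial capital equally among these $n$ strategies. By \eqref{eq:kelly},
\[
\lat(s)\ge\frac1T\int_0^T\E\Upsilon(X_t,Y_0)dt-\epsilon-\frac{\log n+2\sup|\phi|}{T}.
\]
Moreover,
\[
\Big|\E\Upsilon(X_t,Y_0)-\int\Upsilon p\Big|\le\E\sup_x|\Upsilon(x,Y_0)-\Upsilon(x,Y_t)|\longrightarrow0\qquad\text{as }s\to0.
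\]
Let $s\to0$, then $T\to\infty$, then $\epsilon\to0$. The supremum over $\phi$ gives the first bound in \eqref{eq:limits}.

\emph{Step 3: fast factors.} Let $\phi$ be a finite sum of products $f(x)\chi(y)$ of test functions. Such functions have gradients dense in $\mathbb H$. Fix $t>0$ and put $T=t/s$. Let $P_t$ be the semigroup at unit speed, acting on $y$. Stationarity and \eqref{eq:causal} give
\[
\int(\phi-P_t\phi)p=\E\big[\phi(X_T,Y_T)-\phi(X_0,Y_T)\big].
\]
Apply It\^o's formula to each $f(X)$, using \eqref{eq:drift}. The martingale and second-order terms have $L^1$ norm at most $C_\phi(T+\sqrt T)$. Up to such an error, the right side equals
\[
\E\int_0^T\nabla_x\phi(X_r,Y_T)^\top c_X(X_r)b_rdr.
\]
We have $\E\int_0^T|b_r|_c^2dr\le2T\lat(s)$. The Cauchy--Schwarz inequality and \eqref{eq:causal} yield
\[
\frac1t\int(\phi-P_t\phi)p\le\Big(\frac1t\int_0^t\!\!\int_FP_r\big(|\nabla_x\phi|_c^2\big)p\ dr\Big)^{1/2}\frac{\sqrt{2\lat(s)}}{s}+\frac{C_\phi(T+\sqrt T)}{t}.
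\]
Letting $s\to\infty$ and then $t\to0$ gives
\[
\langle v_1,\nabla_x\phi\rangle\le\|\nabla_x\phi\|\liminf_{s\to\infty}\frac{\sqrt{2\lat(s)}}{s}.
\]
This proves the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:gauss} and Corollary~\ref{cor:scalar}}

Let $v$ be the infimum in \eqref{eq:sdp}. The program is strictly feasible: take $\Lambda=0$, $\Gamma=0$, $R$ a small positive multiple of the identity, and $S$ large. By convexity, $v$ is also the infimum over strictly feasible points.

\emph{Step 1: $v\le\lat$.} Let $\Q\in\Rcal$ have $h(\Q)<\infty$. Let $b$ be as in \eqref{eq:drift}, let $M$ be the optional projection of $Y$ on the filtration of $X$, and put $U=(X,M)$. In that filtration, $U$ has drift $\mu=(c_Xb,-AM)$ and a square-integrable martingale part $\mathcal N$. The product rule gives
\begin{equation}\label{eq:product}
\E[U_TU_T^\top-U_0U_0^\top]=\E\int_0^T(\mu_tU_t^\top+U_t\mu_t^\top)dt+\E[\mathcal N_T\mathcal N_T^\top].
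\end{equation}
Also $\E[U_tU_t^\top]=\Sigma-\diag(0,R_t)$, where $R_t\succeq0$ is the covariance of $Y_t-M_t$.

The time-averaged second moment matrices of $(c_Xb,U)$ are bounded. Along some sequence $T\to\infty$ they converge to
\[
\begin{bmatrix}S&J\\ J^\top&\Sigma_R\end{bmatrix}\succeq0,\qquad\text{with }R\succeq0\text{ and }\tfrac12\Tr(c_X^{-1}S)\le h(\Q),
\]
for some $J=[J_X\ \ J_Y]$. Divide \eqref{eq:product} by $T$ and pass to the limit. The upper left block gives $J_X+J_X^\top=-c_X$. With $\Gamma=\Sigma_{XY}A^\top-J_Y$ and \eqref{eq:lyap}, the whole identity gives $\widetilde c=\lim\frac1T\E[\mathcal N_T\mathcal N_T^\top]\succeq0$. So we have a feasible point of value at most $h(\Q)$, and Theorem~\ref{thm:main} applies.

\emph{Step 2: nearly worst-case models in $\Pcal$.} Fix a strictly feasible point. Let $(B^X,B^Y)$ be a Brownian motion with covariance $c$. Put $B^M=\Gamma^\top c_X^{-1}B^X+B^0$, where $B^0$ is an independent Brownian motion with covariance
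\[
c_Y-AR-RA^\top-\Gamma^\top c_X^{-1}\Gamma\succ0.
\]
Then $B^U=(B^X,B^M)$ has covariance $\widetilde c$. Let $c_{UY}$ be its cross-covariance with $B^Y$, and put $I_Y=[0\ \ I_m]^\top$. For $u=(x,y)$ put $\Acal_Ju=(J\Sigma_R^{-1}u,-Ay)$. Define $U=(X,M)$ and $Y$ by
\[
dU=\Acal_JUdt+(\widetilde cI_Y-c_{UY})R^{-1}(Y-M)dt+dB^U,\qquad dY=-AYdt+dB^Y.
\]
Take $U_0$ and $Y_0-M_0$ centered Gaussian with covariances $\Sigma_R$ and $R$, independent of each other and of the noises.

Apply the Kalman--Bucy filter \cite[Theorem~10.3]{LS} with signal $Y$ and observation $U$. At error covariance $R$ the gain is
\[
\big((\widetilde cI_Y-c_{UY})^\top+c_{UY}^\top\big)\widetilde c^{-1}=I_Y^\top.
\]
The right side of the Riccati equation is then $c_Y-AR-RA^\top-I_Y^\top\widetilde cI_Y=0$. So the error covariance stays equal to $R$, and $M$ solves the filter equation. Consequently, in its own filtration, $U$ has drift $\Acal_JU$ and instantaneous covariance $\widetilde c$.

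The definitions of $J$ and $\widetilde c$ give $\Acal_J\Sigma_R+\Sigma_R\Acal_J^\top+\widetilde c=0$. Hence the law of $(U_t,Y_t)$ is constant, and $(X_t,Y_t)$ has density $p$. The Ornstein--Uhlenbeck process $(U,Y)$ is stationary with nondegenerate noise, and so it is ergodic. By Birkhoff's theorem, the law $\P$ of $(X,Y)$ belongs to $\Pcal$.

Projecting the drift $J\Sigma_R^{-1}U$ on the filtration of $X$ gives
\[
H_T(\P)/T\le\tfrac12\Tr(c_X^{-1}J\Sigma_R^{-1}J^\top)\le\tfrac12\Tr(c_X^{-1}S).
\]
By the proof of Lemma~\ref{lem:entropy}(i), the latent value over $\Pcal$ is at most $v$. It is at least $\lat$, so both equal $v$. Step~1, applied to a minimizer of $h$, shows that $v$ is attained.

\emph{Step 3: duality.} Attach to the three constraints in \eqref{eq:sdp} one half of the positive semidefinite multipliers
\[
\begin{bmatrix}c_X^{-1}&-G\\ -G^\top&Q\end{bmatrix},\qquad\begin{bmatrix}C&-G_Y\\ -G_Y^\top&N\end{bmatrix},\qquad Q_Y+NA+A^\top N,
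\]
where $G=[G_X\ \ G_Y]$ and $G_X$ is symmetric. These are exactly the multipliers for which the Lagrangian does not depend on $S$, $\Lambda$, $\Gamma$ and $R$. Its value is then
\begin{equation}\label{eq:dual}
\Tr(G_YA\Sigma_{YX})-\tfrac12\Tr(Q\Sigma)-\tfrac12\Tr\big((G_X+C)c_X\big)-\tfrac12\Tr(Nc_Y).
\end{equation}
By Slater's condition, the maximum of \eqref{eq:dual} is attained and equals $v$. A triple satisfying \eqref{eq:Xi} gives such multipliers, with $Q=G^\top c_XG$ and $C=K^\top NK$, and then \eqref{eq:dual} equals $\Psi$. So $\Psi\le v$.

Conversely, take optimal multipliers. Then $Q-G^\top c_XG\succeq0$, and we first remove this slack. Put $\Acal=\diag(0,-A)$, $I_X=[I_d\ \ 0]^\top$ and $\Acal_G=\Acal+I_Xc_XG$. The pair $(\Acal_G,I_X)$ is stabilizable because $-A$ is stable. For a stabilizable pair and a positive semidefinite constant term, the algebraic Riccati equation has a positive semidefinite solution \cite[Chapter~10]{TSH}. So there is $P\succeq0$ with
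\[
\Acal_G^\top P+P\Acal_G-PI_Xc_XI_X^\top P+Q-G^\top c_XG=0.
\]
Define
\[
G'=G-I_X^\top P,\qquad Q'=Q+\Acal^\top P+P\Acal,\qquad C'=C+P_X,\qquad N'=N+P_Y.
\]
The Riccati equation says that $Q'=G'^\top c_XG'$. The second multiplier has increased by $P$, and the third is unchanged, so all three remain positive semidefinite. The change in \eqref{eq:dual} is
\[
-\Tr(P_{XY}A\Sigma_{YX})-\Tr(P\Acal\Sigma)-\tfrac12\Tr(P_Yc_Y)=\Tr(P_YA\Sigma_Y)-\tfrac12\Tr(P_Yc_Y)=0,
\]
by \eqref{eq:lyap}.

We may thus assume $Q=G^\top c_XG$. Positivity of the second multiplier gives a matrix $K$ with $G_Y=K^\top N$ and $C\succeq K^\top NK$. The triple $(G_X,K,N)$ satisfies \eqref{eq:Xi} and has $\Psi\ge v$. This proves (i).

\emph{Step 4: the strategy.} With $A_0=A+Kc_XG_Y$, the solution of \eqref{eq:strategy} is
\begin{equation}\label{eq:ema}
M_t=KX_t-\int_0^te^{-A_0(t-s)}(A_0K+Kc_XG_X)X_sds.
\end{equation}
We have $NA_0+A_0^\top N=\Xi+G_Y^\top c_XG_Y$. Suppose that $A_0w=\zeta w$ with $w\neq0$ and $\operatorname{Re}\zeta\le0$. Then
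\[
0\ge2\operatorname{Re}\zeta\ w^*Nw\ge w^*G_Y^\top c_XG_Yw.
\]
So $G_Yw=0$ and $Aw=\zeta w$, which is impossible. Hence the weights in \eqref{eq:ema} decay exponentially. Under a regular $\P$, Young's inequality gives $\int_0^T|M_t|^2dt=O(T)$ almost surely.

Put $e=Y-M$, let $B^Y$ be the martingale part of $Y$, and define
\[
\psi=\tfrac12X^\top G_XX+X^\top G_YY+\tfrac12e^\top Ne.
\]
We have $de=-Ae\,dt+dB^Y-K(dX-c_X\theta dt)$. In It\^o's formula for $\psi$, the coefficient of $dX$ is $G_XX+G_YY-K^\top Ne=\theta$. The two terms involving $c_{XY}$ are $\Tr(G_Yc_{YX})$ and $-\Tr(NKc_{XY})$, and they cancel. Therefore
\[
d\psi=\theta^\top dX+(G_Y^\top X+Ne)^\top dB^Y+\big(k_0-X^\top G_YAY-e^\top NAe+(G_Ye)^\top c_X\theta\big)dt,
\]
where $k_0=\frac12\Tr(G_Xc_X)+\frac12\Tr(N(c_Y+Kc_XK^\top))$. Since $GZ=\theta+G_Ye$, we obtain
\[
d\log V^\theta=d\psi-(G_Y^\top X+Ne)^\top dB^Y+\Big(X^\top G_YAY-\tfrac12|GZ|_c^2-k_0+\tfrac12e^\top\Xi e\Big)dt.
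\]

Integrate and divide by $T$. Because $N\succeq0$, $\psi_T$ is bounded below by a negative multiple of $|Z_T|^2$, which is $o(T)$. The local martingale has quadratic variation $O(T)$, so it is $o(T)$. The time average of the first three terms in the bracket converges to $\Psi=\lat$. This proves (ii).

\emph{Step 5: the Pick criterion.} Given a feasible point, let $(\mu,X,M)$ be a centered Gaussian vector whose covariance is the first matrix in \eqref{eq:sdp}. Put $w=\mu+\frac12c_X\Sigma_X^{-1}X$. Since $\Tr(\Sigma_X^{-1}\Lambda)=0$,
\begin{equation}\label{eq:pyth}
\tfrac12\Tr(c_X^{-1}S)=\lambda_\Pi+\tfrac12\E[w^\top c_X^{-1}w].
\end{equation}
If $v=\lambda_\Pi$, then $w=0$ at a minimizer. Computing $\E[\mu M^\top]$ gives $\Gamma=\widehat\Gamma$. The constraint $\widetilde c\succeq0$ then reads $A(\widehat R-R)+(\widehat R-R)A^\top\succeq0$. Since $-A$ is stable, $\widehat R\succeq R\succeq0$.

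Conversely, let $\widehat R\succeq0$, and take $R=\widehat R$, $\Gamma=\widehat\Gamma$ and $\Lambda=0$. Then $\widetilde c\succeq0$. Consider the stationary Ornstein--Uhlenbeck process $(X,M)$ with instantaneous covariance $\widetilde c$ and drift $(\mu,-AM)$, where $\mu=-\frac12c_X\Sigma_X^{-1}X$. The unique solution of its Lyapunov equation is $\Sigma_R$. So the covariance of $(\mu,X,M)$ gives a feasible point, and by \eqref{eq:pyth} its value is $\lambda_\Pi$. This proves (iii). \qed

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Put $s^2=\Sigma_Y(1-r^2)$. Take $K$ as stated, and
\[
N=\frac{(|\widehat\rho|-1)_+}{s^2},\qquad G_X=-\frac1{2\Sigma_X}-KN\frac{\Sigma_{XY}}{\Sigma_X}.
\]
Then \eqref{eq:Xi} holds, and substitution in \eqref{eq:Psi} gives
\[
\Psi=\lambda_\Pi+c_YN(|\widehat\rho|-1)-\tfrac12c_YN^2s^2=\lambda_\Pi+\frac{\kappa(|\widehat\rho|-1)_+^2}{1-r^2}.
\]
It remains to match this from above. If $|\widehat\rho|\le1$, then $\widehat R=\Sigma_Y(1-\widehat\rho^{\,2})\ge0$, so $\lat=\lambda_\Pi$. If $|\widehat\rho|>1$, the point $R=0$, $\Gamma=\sgn(r)\sqrt{c_Xc_Y}$, $S=J\Sigma^{-1}J^\top$ is feasible in \eqref{eq:sdp}. Its value is $\lambda_\Pi+(\widehat\Gamma-\Gamma)^2/(2c_Xs^2)=\Psi$.
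\end{proof}

\end{document}
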